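# Limits of Decision Timing in Max-Pressure Traffic Signal Control: A Tight Envelope and Inverse-Square Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-pressure (MP) control with switching loss $I$, normalized load $\rho$ and decision interval $T$ has a known mean-queue guarantee proportional to $T^2/[(1-\rho)T-I]$. The guarantee is smallest at twice the critical timescale $T_c=I/(1-\rho)$, where it has order $I/(1-\rho)^2$. A fixed-time plan attains order $I/(1-\rho)$. This paper shows that no choice of timing improves the MP guarantee uniformly over intersections. The setting is an isolated intersection with unlimited storage, at which a phase change halts all movements. For every $\eta\in(0,1)$ and every load close enough to capacity, we construct an intersection whose number of movements depends only on $\eta$. There, the mean queue of fixed-interval MP equals $\frac12T^2/[(1-\rho)T-I]$ within relative error $\eta$ for all $T\ge(1+\eta)T_c$. Moreover, every controller that switches only to phases of maximum pressure has mean queue at least $(1-\eta)\,2I/(1-\rho)^2$, however it times its switches. Two further constructions give order $I/(1-\rho)^2$ for every timing rule. One has two movements and allows any nondecreasing log-concave pressure function. The other has unit saturation flows, $O(\log\frac1{1-\rho})$ movements, constant arrivals and an empty start. The intersections depend on the load range, and no inverse-square law is claimed for one fixed intersection as $\rho\to1$.

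## 1. Introduction

Max-pressure control stabilizes every strictly admissible demand without knowing the arrival rates, provided that phases can be changed at no cost (Tassiulas and Ephremides, 1992; Varaiya, 2013). When each change wastes service time, the controller must also decide how long to keep a phase. Proposed answers include queue-dependent frames (Çelik et al., 2016), hysteresis (Wang et al., 2017), a bias toward the current phase (Hsieh et al., 2017) and switching curves (Wang et al., 2022). Al Asif et al. (2026) review the traffic literature. In their queue-based forms, these rules differ in when they switch, but all of them switch to a phase of maximum pressure.

Tan (2026) ties the decision interval to the load. Proposition 3 of that paper bounds the mean queue by a constant multiple of

$$F(T)=\frac{T^2}{(1-\rho)T-I},\qquad T>T_c=\frac{I}{1-\rho}. \tag{1}$$

This envelope has minimum $4I/(1-\rho)^2$ at $T=2T_c$. It is the basis of the operating range $T_c<T\le2T_c$ used by Variable-Timescale Max-Pressure (VT-MP).

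The envelope is only an upper bound, and there are reasons to suspect that it is loose. Fixed-time control has delay of order $1/(1-\rho)$ (Webster, 1958). The general lower bound of Hsieh et al. (2017) also has this order. Those authors approach it with biased MP when one queue is served at a time, and Wang et al. (2017) obtain heavy-traffic bounds for adaptive timing in input-queued switches. We therefore ask: *can a sharper analysis, or a better timing rule, improve the inverse-square guarantee?*

We study guarantees that hold uniformly over service geometries. Without switching loss, Liang et al. (2026) take this viewpoint and prove that MP is minimax optimal for queue peaks up to constants. Liu et al. (2025) show that its finite-time backlog can be suboptimal when arrivals vary little relative to the service rates. We know of no earlier inverse-square lower bound that covers all timing rules under switching loss.

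This study makes three contributions, each for an isolated intersection chosen according to the load range.

1. **The envelope is tight, including its constant.** We construct an intersection at which $F(T)/2$ is the actual performance curve of fixed-interval MP, to any prescribed accuracy for $T$ bounded away from $T_c$ by a fixed factor. At that intersection, no adaptive timing rule improves on $T=2T_c$ by more than this accuracy (Theorem 1).

2. **Reweighting the queues does not remove the inverse square.** With two movements and four phases, the order $I/(1-\rho)^2$ holds for every timing rule and every nondecreasing log-concave pressure function applied to both queues (Theorem 2).

3. **Finely tuned saturation flows are not needed.** With constant arrivals and an empty start, the same order holds for every timing rule when all service rates are 0 or 1, using logarithmically many movements (Theorem 3).

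Section 2 gives the model and two benchmark bounds. Section 3 establishes tightness of the envelope. Section 4 treats the two restricted classes of intersections and discusses limitations. Section 5 concludes.

## 2. Max-Pressure Control and the Limits of Timing

This section specializes the store-and-forward model of Tan (2026) to one intersection and defines the controllers covered by the lower bounds. It then records the benchmarks and balance relations used later.

### 2.1 Intersection model and switching loss

There are $m$ movements and finitely many phases. Phase $p$ has service vector $\boldsymbol\mu(p)\in[0,\mu_{\max}]^m$. From a deterministic initial state, the queues evolve as

$$\mathbf Q(t+1)=\mathbf Q(t)-\mathbf D(t)+\mathbf A(t),\qquad \mathbf D(t)=\min\{\mathbf Q(t),\mathbf S(t)\}.$$

Arrivals satisfy $0\le A_j(t)\le A_{\max}$, where $A_{\max}\ge1$. They have conditional mean $\mathbb E[\mathbf A(t)\mid\mathcal F_t]=\boldsymbol\lambda>0$ given the history $\mathcal F_t$. Constant arrivals, $\mathbf A(t)=\boldsymbol\lambda$, are a special case.

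The load $\rho<1$ is the least number for which $\boldsymbol\lambda/\rho$ is dominated by a convex combination of service vectors. We write $\varepsilon=1-\rho$.

The phase in slot $t$ is $\mathcal F_t$-measurable. A *run* is a maximal interval on which the phase is constant. Its first $I\ge1$ slots are *lost*, meaning that $\mathbf S(t)=0$. Its remaining slots are *productive*, with $\mathbf S(t)=\boldsymbol\mu(p)$. A transition is always completed, so a run lasts at least $I$ slots. Performance is measured by

$$\overline Q=\limsup_{M\to\infty}\frac1M\sum_{t<M}\mathbb E\|\mathbf Q(t)\|_1 .$$

**Definition 1 (MP controller).** A controller is an *MP controller* if the phase of each run maximizes the pressure $\boldsymbol\mu(p)^\top\mathbf Q(s)$ at the run's first slot $s$. Switching times and tie-breaking are arbitrary. They may be randomized and may depend on the history and on all model parameters.

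We write MP($T$) for the controller that selects a phase of maximum pressure at each multiple of an integer $T>I$. At one intersection with fixed load, VT-MP has this form.

Unrolling the queue recursion gives, for $s\le t$,

$$Q_j(t)\le\max\Big\{Q_j(s)+\sum_{v=s}^{t-1}(A_j-S_j)(v),\ \ A_{\max}+\max_{s<s'\le t}\sum_{v=s'}^{t-1}(A_j-S_j)(v)\Big\}. \tag{2}$$

### 2.2 Benchmark guarantees

To discuss tightness, we need an explicit constant in Tan's bound. Let $G=\max_p\|\boldsymbol\mu(p)-\boldsymbol\lambda\|_2$. Let $\chi>0$ satisfy $\max_p\boldsymbol\mu(p)^\top\mathbf q\ge\chi\|\mathbf q\|_1$ for all $\mathbf q\ge0$.

**Proposition 1 (Envelope with an explicit constant).** *For $T>T_c$, MP($T$) satisfies*

$$\overline Q\le\frac{G^2+Cm\sqrt\varepsilon}{2\chi}\,F(T),$$

*where $C$ depends only on $I$, $A_{\max}$ and $\mu_{\max}$.*

**Proposition 2 (Fixed-time benchmark).** *If $\boldsymbol\lambda/\rho$ is dominated by a convex combination of $K$ service vectors, some fixed-time plan has $\overline Q\le20KmA_{\max}I/\varepsilon$.*

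Both follow from standard arguments, given in Appendix A.

### 2.3 Long-run balance

In proving a lower bound we may assume $\overline Q<\infty$. There is then a sequence of horizons $M\to\infty$ along which $\mathbb E\|\mathbf Q(M)\|_1\le\overline Q+1$. We pass to a subsequence on which the finitely many averages used below converge, and write

$$\operatorname{av}[Y]=\lim\frac1M\sum_{t<M}\mathbb E\,Y(t).$$

Let $r$ be the average number of runs started per slot.

A *workload vector* is a vector $\mathbf z\ge0$ with $\mathbf z^\top\boldsymbol\lambda=\rho$ and $\mathbf z^\top\boldsymbol\mu(p)\le1$ for all $p$. The corresponding *loss* in slot $t$ is $\ell(t)=1-\mathbf z^\top\mathbf D(t)\ge0$.

For $\alpha>0$, we measure arrival fluctuations by $Z(t)=\sum_jZ_j(t)$, where

$$Z_j(t)=\max_{0\le h\le t}\Big\{\Big|\sum_{v=t-h}^{t-1}(A_j(v)-\lambda_j)\Big|-\alpha h\Big\}.$$

**Lemma 1 (Balance relations).**

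*(a) Every Lipschitz function of $\mathbf Q(t)$ has average increment zero.*

*(b) $\operatorname{av}[\ell]=\varepsilon$ and $Ir\le\varepsilon$.*

*(c) $\mathbb E Z(t)^2$ is bounded by a constant depending only on $\alpha$, $m$ and $A_{\max}$.*

*Proof.* Part (a) follows by telescoping. Applied to $\mathbf z^\top\mathbf Q$, it gives $\operatorname{av}[\ell]=\varepsilon$. Each run contains $I$ slots with $\ell=1$, which completes (b). For (c), Azuma's inequality and a union bound give

$$\Pr\{Z_j(t)>y\}\le2e^{-\alpha y/A_{\max}^2}\sum_{h\ge1}e^{-\alpha^2h/(2A_{\max}^2)}.\qquad\blacksquare$$

The reserve $\varepsilon$ must therefore pay both for switching and for any use of inefficient phases. Each construction below offers MP a slightly inefficient phase that it declines only when the queues are very long.

## 3. Tightness of the Decision-Timescale Envelope

We begin with a small example that attains the envelope for a given interval. We then construct one intersection that attains it for a whole range of intervals and resists every adaptive timing rule.

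### 3.1 A three-phase merge

Two approaches can be served separately, with service vectors $(1,0)$ and $(0,1)$. They can also share a slightly more efficient phase $\frac{1+\delta}2(1,1)$. Each has constant arrivals at rate $\rho(1+\delta)/2$, so the load is $\rho$.

**Proposition 3 (Tightness for a given interval).** *Let $\rho\ge0.9$, $T>T_c$ and $\delta_T<\delta\le1/8$, where $\delta_T=(\varepsilon T-I)/(\rho T)$. If the initial queues have sum $2T$ and difference $(T-I)/2$, then MP($T$) has*

$$\overline Q\ge\frac{T-I}{2\delta}-\frac T8 .$$

*Proof.* Put $W=Q_1+Q_2$ and $W^*=(T-I)/(2\delta)\ge3.6T$. We show by induction that $W\ge2T$ and $|Q_1-Q_2|=(T-I)/2$ at every decision epoch. Under these conditions, no queue runs short during the next frame.

The shared phase is selected only if $\delta W\ge|Q_1-Q_2|$, that is, $W\ge W^*$. It preserves the difference and lowers $W$ by at most $(1+\delta)\varepsilon T\le T/8$.

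An exclusive phase serves the longer queue. It starts a new run, because by induction an exclusive frame leaves its own queue the shorter one. It therefore discharges $T-I$ and reverses the difference. It raises $W$ by $\rho T(\delta-\delta_T)>0$, and $W$ stays at or above its initial value during the frame.

Thus $W$ reaches $W^*$ and never again falls below $W^*-T/8$. $\blacksquare$

As $\delta\downarrow\delta_T$, the lower bound tends to at least $(\rho^2/2-\varepsilon/8)F(T)$. Proposition 1 gives $(1/2+O(\sqrt\varepsilon))F(T)$ for this merge, so the two bounds agree asymptotically.

The effect is large at ordinary parameter values. Take one-second slots, $I=3$, $\rho=0.9$, $T=2T_c=60$ and $\delta=0.06$. The mean queue is then at least 467 seconds' worth of saturation discharge. Keeping the shared phase would clear it. This also shows the weakness of the example: a different timing rule can avoid the problem.

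### 3.2 Arbitrary timing rules

Fix an integer $k\ge2$ and a small $\delta>0$, and put

$$n=k^6,\qquad \beta=k^{-3},\qquad a=2/n .$$

The intersection $\mathcal J(k,\delta)$ has a main movement with queue $X$ and $n$ side movements with queues $Y_1,\dots,Y_n$. Write $Y=\sum_jY_j$. There are two kinds of phase.

- *Regular phase $i$*, for $1\le i\le n$, gives red to side movement $i$ and serves every other movement at rate 1.
- The *flush phase* serves every side movement at rate $1+\beta$ and the main movement at rate $1-\delta$.

The mean arrival rates are $\rho$ on the main movement and $1-a$ on each side movement. For $\varepsilon\le1/n$ the load is exactly $\rho$: no phase gives the main movement more than rate 1, and the uniform mixture of regular phases dominates $\boldsymbol\lambda/\rho$.

Each regular run leaves a queue on its red movement, and this queue drains slowly. MP responds by flushing, at the expense of the main movement, unless $X$ is large.

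**Theorem 1 (The envelope is attained and no timing rule beats it).** *Fix $\eta\in(0,1)$. Let $k$ be sufficiently large in terms of $\eta$, and $\delta$ sufficiently small in terms of $k$, $I$ and $A_{\max}$. At $\mathcal J(k,\delta)$, the following hold for every load with*

$$\delta/k^2\le1-\rho\le\delta/k,$$

*every arrival process with the stated means, and every initial state.*

*(a) Every MP controller has $\overline Q\ge(1-\eta)\,\dfrac{2I}{(1-\rho)^2}$.*

*(b) For every integer $T\ge(1+\eta)T_c$, MP($T$) has*

$$\frac{1-\eta}{2}F(T)\le\overline Q\le\frac{1+\eta}{2}F(T).$$

*(c) A fixed-time plan has $\overline Q\le20n(n+1)A_{\max}\,I/(1-\rho)$.*

*Proof.* Part (c) is Proposition 2. For the other parts, constants in $O(\cdot)$ are absolute. The notation $o(\cdot)$ refers to $\delta\to0$ with $k,I,A_{\max}$ fixed, uniformly in everything else. We take $\alpha=a/2$ in the definition of $Z$.

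Let $\theta$ be the long-run fraction of productive flush slots. Lemma 1(b), with the main queue as the workload, gives

$$Ir+\delta\theta\le\varepsilon . \tag{3}$$

In particular, $\theta\le1/k$. Comparing pressures shows that regular phase $i$ can be selected at time $s$ only if

$$\beta Y(s)\le\delta X(s)\qquad\text{and}\qquad Y_i(s)=\min_jY_j(s). \tag{4}$$

Set $b=\delta^{-3/2}$ and define

$$x(t)=X(t)+b,\qquad u_j(t)=\min\{Y_j(t)/x(t),\,\delta\}.$$

Let $U(t)=u_i(t)$ if slot $t$ belongs to a run of regular phase $i$, and $U(t)=0$ otherwise. We will bound $\operatorname{av}[U]$ from above using (3), and from below using the run lengths.

*Step 1: the side queues are small relative to the main queue.* Let $s\le t$ be the start of the latest regular run, let $i$ be its index, and put $h=t-s$. At most one flush run has started since $s$. Every side movement $j\ne i$ is therefore offered rate at least 1 in all but $2I$ slots of $[s,t)$. By (2),

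$$Y_j(t)\le(Y_j(s)-ah/2)^++Z_j(t)+2I+A_{\max}.$$

For small $\delta$ we have $\delta/\beta\le a/2$. Since $X$ falls by at most 1 per slot, (4) gives

$$\sum_j(Y_j(s)-ah/2)^+\le(Y(s)-ah/2)^+\le\frac\delta\beta(X(s)-h)^+\le\frac\delta\beta X(t).$$

Adding $u_i\le\delta$, we obtain

$$\sum_ju_j(t)\le(1+\beta)\frac\delta\beta+\zeta(t),\qquad \zeta(t)=\frac{Z(t)+n(2I+A_{\max})}{b}. \tag{5}$$

Here $\operatorname{av}[\zeta]=o(\delta)$. If no regular run has yet started, the first display holds for all $j$ with $s=0$. Hence (5) holds in every case once $t\ge2Y(0)/a$.

*Step 2: side queues must be removed by flushing.* Consider the potential

$$\Phi(\mathbf Q)=\sum_{j=1}^n\ \max_{0\le u\le\delta}\Big\{uY_j-\frac{u^2}2(X+b)\Big\}.$$

It is Lipschitz, and its maximizers at time $t$ are the $u_j(t)$. Using the same values at time $t+1$ gives

$$\Delta\Phi\ge\sum_ju_j\,\Delta Y_j-\frac12\sum_ju_j^2\,\Delta X .$$

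We have $\mathbb E[\Delta X\mid\mathcal F_t]\le1$ and $\mathbb E[\Delta Y_j\mid\mathcal F_t]\ge1-a-S_j(t)$. Therefore

$$\mathbb E[\Delta\Phi\mid\mathcal F_t]\ge U(t)-\big(a+\beta\,\mathbf 1\{\text{productive flush slot}\}\big)\sum_ju_j(t)-\frac{n\delta^2}2 .$$

Average this inequality and apply Lemma 1(a) and (5). Since $a\delta/\beta=2\delta/k^3\le2\varepsilon/k$, relation (3) yields

$$\operatorname{av}[U]\le(1+\beta)\Big(\delta\theta+\frac{a\delta}\beta\Big)+o(\delta)\le\varepsilon-Ir+O(\varepsilon/k). \tag{6}$$

*Step 3: long runs build side queues.* Call slot $t$ *good* if it belongs to a regular run, $U(t)<\delta$, and $Z(t)\le\delta^{-1/4}$. The three conditions fail with frequencies at most $\theta+Ir$, $\operatorname{av}[U]/\delta$ and $o(1)$, respectively. Good slots thus have frequency $1-O(1/k)$.

Let $t$ be good, let its run start at $s$, and put $h=t-s$. The red movement has retained all its arrivals since $s$, so

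$$\delta x(t)>U(t)x(t)=Y_i(t)\ge(1-3a/2)h-\delta^{-1/4}. \tag{7}$$

Since $\delta x(t)\ge\delta^{-1/2}$, it follows that $h\le4\delta x(t)$. Because $|x(t)-x(s)|\le A_{\max}h$, we get $x(t)=(1+o(1))x(s)$.

For a regular run $R$, let $\tau_R$ count its good slots before the horizon $M$, and let $x_R$ be the value of $x$ at its start. The ages $h$ of these slots are distinct nonnegative integers, so $\sum(h+1)\ge\tau_R^2/2$. Summing over the good slots of $R$ and using (7) gives

$$\sum\big(U(t)+2\delta^{5/4}\big)\ge(1-O(1/k))\frac{\tau_R^2}{2x_R},\qquad \sum x(t)\ge(1-o(1))\,\tau_Rx_R .$$

Hölder's inequality, over the regular runs that start before $M$, gives

$$\Big(\mathbb E\sum_R\tau_R\Big)^3\le\Big(\mathbb E\sum_R\frac{\tau_R^2}{x_R}\Big)\Big(\mathbb E\sum_R\tau_Rx_R\Big)\Big(\mathbb E\sum_R1\Big).$$

Divide by $M^3$, pass to the limit, and insert (6). For some $\varepsilon'=(1+O(1/k))\varepsilon$, we obtain

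$$2r\,(\varepsilon'-Ir)\,(\overline Q+b)\ge1-O(1/k). \tag{8}$$

Since $r(\varepsilon'-Ir)\le\varepsilon'^2/(4I)$ and $b=o(\varepsilon^{-2})$, part (a) follows.

*Step 4: fixed intervals.* The uniform mixture of regular phases shows that we may take $\chi=1-1/n$. The squared distance from $\boldsymbol\lambda$ is $1+\varepsilon^2$ for a regular phase and $(1+2\beta)^2+(\delta-\varepsilon)^2$ for the flush phase. Proposition 1 now gives the upper bound in (b). In particular, for $T\ge(1+\eta)T_c$,

$$\overline Q\le F(T)\le\frac{2T}{\eta\varepsilon}.$$

For the lower bound, we show that almost every frame starts a new run. Frames that repeat the flush phase make up a fraction at most $\theta\le1/k$.

Suppose instead that a frame starting at $t$ repeats regular phase $i$. Then $Y_i(t)\ge T/2$ unless $Z(t)>T/4$, an event of probability $o(1)$. Outside this event, (4) gives

$$X(t)\ge\frac{\beta nT}{2\delta}\ge\frac{kT}{2\varepsilon}.$$

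Hence $X\ge kT/(4\varepsilon)$ throughout the frame. By Markov's inequality, such frames make up a fraction at most $8/(\eta k)$. Consequently,

$$\frac{1-O(1/(\eta k))}{T}\le r\le\frac1T .$$

Since $\varepsilon-I/T\ge\eta\varepsilon/2$, this implies

$$\varepsilon'-Ir\le\big(1+O(1/(\eta^2k))\big)(\varepsilon-I/T).$$

Substituting in (8), and noting that $b=o(F(T))$, completes the proof. $\blacksquare$

Inequality (8) has a direct interpretation. Up to the stated errors, an arbitrary MP controller has mean queue at least $F(1/r)/2$, the envelope evaluated at its own mean run length. Varying the run lengths with the state brings no gain.

The lower bound in (a) is $(1-\eta)F(2T_c)/2$. Hence the interval $2T_c$, originally obtained by minimizing an upper bound, is optimal at this intersection among all timing rules, up to a factor that tends to 1 with $\eta\to0$. The same intersection displays the inverse-square law while $1-\rho$ varies by a factor of $k$, which can be arbitrarily large.

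## 4. Lower Bounds for Restricted Intersections

Theorem 1 uses many movements, linear pressure and finely chosen service rates. This section shows that each feature can be removed without changing the order of the lower bound.

### 4.1 Two movements and general pressure functions

The intersection $\mathcal K(\delta)$ has two movements with mean arrivals $\rho(2,4)$. Its four phases are

$$\text{inner: }(3,2),\ (1,6);\qquad\text{outer: }(1-\delta)(4,0),\ (1-\delta)(0,8).$$

The demand direction is the midpoint of the inner phases, and $\mathbf z=(2,1)/8$ is a workload vector. The load is therefore $\rho$.

Let $f:[0,\infty)\to[0,\infty)$ be nondecreasing, and positive and log-concave on $(0,\infty)$. Examples are $\log(1+q)$, all positive powers of $q$, and increasing exponentials. An *$f$-MP controller* is defined as in Definition 1, with pressure $\sum_j\mu_j(p)f(Q_j)$.

**Theorem 2 (Reweighting does not help).** *There is $\delta_0>0$, depending only on $A_{\max}$, with the following property. If $\delta\le\delta_0$ and $\varepsilon\le\delta/64$, then for every such $f$, every arrival process with the stated means and every initial state, every $f$-MP controller at $\mathcal K(\delta)$ has*

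$$\overline Q\ge\frac{I}{48\,\delta\varepsilon}.$$

*In particular, $\delta=64\varepsilon$ gives $\overline Q\ge I/[3072(1-\rho)^2]$.*

*Proof.* Take $\delta_0\le10^{-3}$, set $\alpha=1/16$, and write $\psi=\log f$.

*Step 1: inner phases are selected only in a narrow band.* Put $w_j=f(Q_j)$. Selecting $(3,2)$ requires $(1-4\delta)w_1\le2w_2\le w_1$. Selecting $(1,6)$ requires $2(1-4\delta)w_2\le w_1\le2w_2$. Thus, if an inner phase is selected at $\mathbf Q\ne0$, both weights are positive and

$$|\psi(Q_1)-\psi(Q_2)-\log2|\le5\delta . \tag{9}$$

*Step 2: a long, nearly lossless cycle requires a long queue.* A *cycle* $[s,t)$ extends from the start of an inner run to the start of the next inner run. The last cycle is cut at the horizon $M$ and is called incomplete. Let $h=t-s$, and let $\boldsymbol\mu$ be the inner service vector of the cycle.

Every slot $v$ of the cycle satisfies $\|\mathbf D(v)-\boldsymbol\mu\|_\infty\le8\ell(v)/\delta$. Indeed, a productive inner slot has $\ell=\mathbf z^\top(\boldsymbol\mu-\mathbf D)$ with $\mathbf D\le\boldsymbol\mu$, and every other slot has $\ell\ge\delta$. The total arrivals differ from $h(2,4)$ by at most $h/8+Z(t)$ in each coordinate.

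Call the cycle *clean* if

$$\frac8\delta\sum_{v=s}^{t-1}\ell(v)+Z(t)\le\frac{3h}8 .$$

In a clean cycle, $\mathbf Q(t)-\mathbf Q(s)$ is within $h/2$ of $\pm h(-1,2)$ in each coordinate. Its endpoint states can therefore be labeled $\mathbf q,\mathbf q'$ so that

$$q_1'\le q_1-h/2,\qquad q_2'\ge q_2+3h/2 .$$

Neither state is zero. If the cycle is complete, both satisfy (9), and monotonicity gives $\psi(q_2')-\psi(q_2)\le10\delta$. By concavity, the slope of $\psi$ beyond $q_2'$ is at most $20\delta/(3h)$.

On the other hand, (9) gives $\psi(q_1')-\psi(q_2')\ge0.6$. Hence $q_1\ge q_1'\ge0.09h/\delta$. Since $Q_1$ falls by at most 4 per slot,

$$Q_1\ge\frac h{12\delta}\quad\text{throughout a complete clean cycle.} \tag{10}$$

*Step 3: clean cycles cover half of the time.* A cycle that is not clean has length at most $\frac83\big(\frac8\delta\sum\ell+Z(t)\big)$. The same bound, without $Z$, applies to the period before the first inner run.

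By Lemma 1, the expected number of cycles is at most $\varepsilon M/I+o(M)$. Cauchy–Schwarz and Lemma 1(c) then bound the expected sum of $Z$ over cycle ends by $C\sqrt\varepsilon M+o(M)$, where $C$ depends only on $A_{\max}$. For small $\delta_0$, these periods together occupy a fraction at most

$$\frac83\Big(\frac{8\varepsilon}\delta+C\sqrt\varepsilon\Big)\le\frac12 .$$

If the incomplete cycle is clean, its length is at most $2\|\mathbf Q(M)\|_1$, which is negligible in expectation. Complete clean cycles thus have expected total length at least $M/2-o(M)$. By Cauchy–Schwarz, their lengths satisfy

$$\mathbb E\sum h^2\ge(1-o(1))\frac{IM}{4\varepsilon}\qquad(M\to\infty).$$

Together with (10), this proves the theorem. $\blacksquare$

The function $f$ may be tuned to both the intersection and the load. For linear pressure and $\delta=64\varepsilon$, Proposition 1 gives a matching upper bound of order $I/(1-\rho)^2$. Alternating the two inner phases on a fixed schedule gives order $I/(1-\rho)$.

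### 4.2 Unit saturation flows

The intersection $\mathcal U(d)$ has levels $0,1,\dots,d$, each consisting of three *groups*. A group at level 0 contains 510 movements that are always green together. A group at any other level is a single movement. Every green movement is served at rate 1. There are two kinds of phase.

- An *efficient phase* gives green to one group at each level.
- A *transfer phase of type $j$*, for $1\le j\le d$, gives red to all of level $j$, green to all of level $j-1$, and green to one group at each other level.

All choices of groups are allowed. Every movement has constant arrivals at rate $\rho/3$, and the queues start empty.

Give each group at level $j$ the weight $2^{j+1}-1$, divided equally among its movements. Let

$$\Omega=\sum_{j=0}^d(2^{j+1}-1)<2^{d+2}.$$

Efficient phases serve weight $\Omega$ and transfer phases serve weight $\Omega-1$. Dividing the weights by $\Omega$ gives a workload vector. Three efficient phases suffice to carry the demand, and the load is $\rho$.

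**Theorem 3 (Unit saturation flows).** *If $d\ge1$ and $\varepsilon\le2^{-d-14}$, every MP controller at $\mathcal U(d)$ has*

$$\overline Q\ge\frac{2^dI}{56\,\varepsilon}.$$

*In particular, for $\varepsilon\le2^{-15}$, the choice $d=\lfloor\log_2(1/\varepsilon)\rfloor-14$ gives $\overline Q\ge2^{-21}I/(1-\rho)^2$.*

*Proof.* Movements in one group have equal queues, and we call this common value the group's queue. Let $W_j$ and $x_j$ be the sum and the maximum of the three group queues at level $j$. A run can make a group the only green one at its level only if that group is a longest one when the run starts.

*Step 1: calm times.* Call a slot *bad* if it is lost, belongs to a transfer run, or has a green group with queue below $1/2$. A bad slot has $\ell\ge1/(2\Omega)$. Call $t\ge1$ *calm* if

$$\sum_{v=t-h}^{t-1}\ell(v)\le2\varepsilon h\qquad\text{for all }1\le h\le t.$$

On each sample path, take the last non-calm $t\le M$, remove the times $t-h+1,\dots,t$ of a violating window, and repeat. This is the usual rising-sun argument. It shows that at most $\sum_{v<M}\ell(v)/(2\varepsilon)$ times are not calm. By Lemma 1, calm times have frequency at least $1/2$.

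Fix a calm $t$ and put $\gamma=4\varepsilon\Omega\le10^{-3}$. Every window $[t-h,t)$ contains at most $\gamma h$ bad slots. In particular, slot $t-1$ is a productive slot of an efficient run. Let this run start at $s$, and put $L=t-s$ and $W=W_0(s)$. Since $[s,t)$ contains $I$ lost slots,

$$L\ge\frac I{2\varepsilon}. \tag{11}$$

*Step 2: recent runs are short relative to $W$.* The sum $W_0$ falls by at most 3 in a bad slot and by at most $\varepsilon$ in any other slot. Hence $W_0(u)\le W+4\gamma(t-u)$ for $u\le s$.

Consider a run that starts at $u\le s$ and has $B$ bad and $N$ other slots before $t$. If $N>0$, the run is efficient, and its green group at level 0 discharges at least $N/2$. Thus $N/2\le W_0(u)+(N+B)/3$. In either case, the run's length before $t$ satisfies

$$N+B\le6W_0(u)+3B\le6W+27\gamma(t-u). \tag{12}$$

Taking $u=s$ gives $L\le7W$.

*Step 3: at time $s$, the queues within any level differ by at most $8W$.* Fix a level. Let $g$ be a shortest group there at time $s$, and suppose the range $R$ of the three queues is positive.

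For another group $g'$, the positive part of $q_{g'}-q_g$ can increase only when $g$ is the sole green group, and then by at most 1 per slot. Since the queues start empty, there is a last run $[u,u')$ before $s$ in which $g$ was the sole green group. Put $h=t-u$ and $\tau=6W+27\gamma h$.

By (12), both positive parts are at most $\tau$ at time $u'$. They do not increase on $[u',s]$. Hence $R\le\tau$, and the longest queue exceeds $q_g$ by at least $R$ throughout $[u',s]$.

Now count the non-bad slots of $[u',s)$ in which a given $g'\ne g$ is green. At the start of the last run containing such a slot, $g'$ is longest, so $q_{g'}-q_g>0$. The difference has therefore been positive and nonincreasing since $u'$. It fell by at least $1/2$ in each earlier slot being counted. There are thus at most $2\tau$ earlier slots, and at most $\tau$ in that last run.

Adding both choices of $g'$, the run $[u,u')$, the interval $[s,t)$ and the bad slots gives

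$$h\le8\tau+\gamma h=48W+217\gamma h .$$

Hence $h\le62W$ and $R\le\tau\le8W$.

*Step 4: level 0 is not concentrated in one group.* Let $x=x_0(s)\ge W/3$. Then $L\le21x$, so $x\ge100$ by (11). Put $h=\lfloor x/2\rfloor$. We have $h\le s$ because $x\le s/3$.

Suppose that both other groups at level 0 have queues below $x/10$ at time $s$. Throughout $[s-h,s)$ their queues are below $0.6x$, while the third is at least $5x/6$. No run starting in this window makes either of them the sole green group.

At most one run meeting the window started earlier. Therefore one of the two groups is green only in bad slots of the window. Its queue at time $s$ is at least

$$\rho h/3-\gamma(h+L)>x/10,$$

a contradiction. Hence $W-x\ge x/10\ge W/30$.

*Step 5: queues double from level to level.* The efficient phase selected at $s$ has pressure at least that of each transfer phase. At time $s$, Steps 3 and 4 therefore give

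$$x_1\ge510(W-x_0)\ge17W,$$

$$x_j\ge W_{j-1}-x_{j-1}\ge2(x_{j-1}-8W)\qquad(2\le j\le d).$$

Thus $x_d(s)\ge(2^{d-1}+16)W$. Using $L\le7W$ and (11),

$$\|\mathbf Q(t)\|_1\ge x_d(s)-L\ge2^{d-1}W\ge\frac{2^dI}{28\,\varepsilon}.$$

Calm times have frequency at least $1/2$, which proves the theorem. $\blacksquare$

For this intersection, $G^2=O(d)$ and $\chi=1/3$ is admissible. With the stated choice of $d$ and fixed $I$, Proposition 1 matches the lower bound up to a logarithmic factor. A three-phase fixed-time plan has $\overline Q=O(dI/(1-\rho))$.

The theorem also constrains guarantees of the smaller order $I/(1-\rho)$. If such a guarantee holds for some MP controller at every intersection with unit flows, its constant must grow exponentially in the number of movements.

### 4.3 Discussion and limitations

The proofs draw on several familiar ideas. Setting a drift to zero to obtain a lower bound is the method of Eryilmaz and Srikant (2012). The tendency of MP to align queues with a normal of the capacity region is the state-space collapse of Stolyar (2004). Exponentially large MaxWeight queues are known under adversarial, time-varying input (Lim et al., 2014). Here the demand is stationary, and the bounds hold for every timing rule.

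The results concern worst-case guarantees. Each intersection is chosen for a range of loads. For one fixed intersection as $\rho\to1$, Theorems 2 and 3 give only order $I/(1-\rho)$ with a large constant. They therefore do not conflict with heavy-traffic results for fixed systems. Nor does Theorem 1 say that $2T_c$ is the best interval at every intersection.

The constructions are not calibrated road layouts, and their constants have not been optimized. Theorem 1 needs many movements for high accuracy. The phase family in Theorem 3 has size exponential in $d$ and is not generated by pairwise conflicts. Both theorems use the convention that a switch halts all movements. This convention matters less in Theorem 2, where every switch changes both service rates.

Controllers that use waiting times, or that may switch to a phase of less than maximum pressure, are not covered. We also leave open whether the inverse square arises in networks built only from ordinary two-phase intersections.

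## 5. Conclusions

This paper determined how far the decision-timescale guarantee for max-pressure control can be improved uniformly over intersections. Near capacity, the envelope $T^2/[(1-\rho)T-I]$ is attained with an asymptotically exact constant, and no timing rule improves on its minimum. The order $I/(1-\rho)^2$ persists with two movements and any common nondecreasing log-concave pressure function. With constant arrivals and an empty start, it also persists with unit saturation flows.

At each of these intersections, a fixed-time plan is better by a factor of order $1/(1-\rho)$, up to a logarithm in the last case. A better uniform guarantee therefore requires a change in how the next phase is selected.

## Appendix A. Proofs of the benchmark guarantees

*Proof of Proposition 1.* Let $C$ denote constants depending only on $I$, $A_{\max}$ and $\mu_{\max}$. In each slot,

$$\tfrac12\|\mathbf Q(t+1)\|_2^2\le\tfrac12\|\mathbf Q(t)\|_2^2+\mathbf Q(t)^\top(\mathbf A(t)-\mathbf S(t))+Cm .$$

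Consider a frame that starts at $t$ with phase $p$. Put

$$P^*=\boldsymbol\mu(p)^\top\mathbf Q(t),\qquad \mathbf e=\boldsymbol\lambda-\boldsymbol\mu(p),\qquad \boldsymbol\Delta(v)=\mathbb E[\mathbf Q(t+v)-\mathbf Q(t)\mid\mathcal F_t].$$

The potential service throughout the frame is known at time $t$. The conditional frame drift is thus at most

$$CmT+\sum_{v<T}(\mathbf Q(t)+\boldsymbol\Delta(v))^\top(\boldsymbol\lambda-\mathbf S(t+v)).$$

Since $\boldsymbol\lambda^\top\mathbf Q(t)\le\rho P^*$, the terms containing $\mathbf Q(t)$ sum to at most $-(\varepsilon T-I)P^*$. The terms containing $\boldsymbol\Delta(v)$ contribute at most $Cm$ over the lost slots.

Now take a productive slot. If $e_j\le0$, then $\Delta_j(v)\ge ve_j$, because departures never exceed $\mu_j(p)$. If $e_j>0$, then (2) and Doob's maximal inequality give $\Delta_j(v)\le ve_j+C\sqrt T$. In both cases, $\Delta_j(v)e_j\le ve_j^2+C\sqrt T$. The frame drift is therefore at most

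$$\tfrac12G^2T^2+CmT^{3/2}-\chi(\varepsilon T-I)\|\mathbf Q(t)\|_1 .$$

Telescope over frames and add $CmT$ for the variation within a frame. The result follows from $T^{-1/2}\le\sqrt\varepsilon$, $T\le\varepsilon F(T)$ and $\chi\le\mu_{\max}$. $\blacksquare$

*Proof of Proposition 2.* Let the $K$ phases have positive weights $\theta_i$, and put $L=\lceil2K(I+1)/\varepsilon\rceil$. Cycle through them, giving $I+\lceil\theta_iL\rceil$ slots to phase $i$. The cycle length satisfies $H\le(1+\varepsilon/2)L\le9KI/\varepsilon$.

Put $c_j=(1+\varepsilon/2)\lambda_j$. Movement $j$ is offered at least $L\lambda_j/\rho\ge Hc_j$ per cycle, and hence at least $(h-H)c_j$ in any $h$ consecutive slots. By (2),

$$Q_j(t)\le V_j(t)+Hc_j+A_{\max},$$

where $V_j(0)=Q_j(0)$ and $V_j(t+1)=(V_j(t)+A_j(t)-c_j)^+$.

Since $\mathbb E[(A_j(t)-c_j)^2\mid\mathcal F_t]\le2A_{\max}\lambda_j$, the quadratic drift bounds the long-run mean of $V_j$ by $2A_{\max}/\varepsilon$. Summing over $j$ gives the claim. $\blacksquare$
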